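\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pad}{\mathcal{P}_{\rm ad}}
\newcommand{\Pex}{\mathcal{P}_{\rm ex}}
\newcommand{\Pdet}{\mathcal{P}_{\rm det}}
\newcommand{\BN}{\bar{\mathcal{N}}}
\newcommand{\BS}{\bar{\Sigma}}
\newcommand{\HS}{\hat{\Sigma}}

\begin{document}

\title{Minimax rates for the covariation of nonsynchronously observed\\ It\^o processes with unknown drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
We consider estimation of the time-averaged covariance of a two-dimensional continuous It\^o process on $[0,T]$ whose drift is unknown. The volatility is bounded and uniformly nondegenerate, but otherwise arbitrary. The components are sampled by two stationary $\rho$-mixing point processes, which satisfy a local moment condition and are independent of each other and of the process. For every such scheme we determine the minimax risk up to constants, uniformly in $T\geq 1$ and in the mean durations $h_1,h_2\leq 1$. The drift enters through one exponent: $\gamma=2\beta+1$ for nonrandom $\beta$-H\"older drifts, and $\gamma=\beta+1/2$ for adapted drifts that are $\beta$-H\"older in $L^4$. With $h=h_1\vee h_2$ and $n=T/h$, the rate $n^{-1/2}$ is attainable if and only if $nh^{2\gamma}$ is bounded. Beyond this threshold the Hayashi--Yoshida estimator is not rate optimal, and we construct an estimator that is. It is consistent as $T\to\infty$ even if the sampling frequency is fixed. Under Poisson sampling with fixed intensities, the minimax rate is $(T\log^2T)^{-\gamma/(2\gamma+3)}$ for the covariance and the correlation, and $T^{-\gamma/(2\gamma+1)}$ for the variances. If the durations are bounded away from zero, the covariance is still estimable at the rate $T^{-\gamma/(2\gamma+3)}$, although for random drifts the variances admit no uniformly consistent estimator.

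\medskip
\noindent
{\bf Keywords.}
balance condition; Hayashi--Yoshida estimator; minimax rate; nonsynchronous observations; quadratic covariation; unknown drift

\section{Introduction}

On a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\geq0},P)$, consider a process $X=(X^1,X^2)$ of the form
\begin{equation}\label{SDE}
dX_t=\mu_t\,dt+b_t\,dW_t,\qquad X_0=0,\qquad 0\leq t\leq T,
\end{equation}
where $W$ is a two-dimensional Wiener process and $\mu$, $b$ are unknown progressively measurable processes. Put $\Sigma_t=b_tb_t^\top$. We wish to estimate
\[
\BS=\frac1T\int_0^T\Sigma_t\,dt
\]
when each component $X^l$ is recorded at its own random times, with mean duration $h_l$ between records. We write $h=h_1\vee h_2$ and $n=T/h$.

Transaction prices of two assets are the standard example of such data. For a fixed horizon and $h\to0$ the theory is well developed. Estimators of the covariation were introduced by Hayashi and Yoshida~\cite{HY} and by Malliavin and Mancino~\cite{MM}. Ogihara and Yoshida~\cite{OY} and Ogihara~\cite{O15} obtained efficient estimators in parametric models, and Bibinger et al.~\cite{BHMR} did so in a semiparametric model with noise. The drift plays no role at first order in these results; see Dalalyan and Yoshida~\cite{DY} for a second-order expansion.

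A growing horizon was treated by Ogihara~\cite{O22}, for nonrandom parametric coefficients. There the diffusion parameter is estimated first, by a quasi-likelihood from which the drift is omitted, and the estimator is efficient with rate $n^{-1/2}$. The omission produces a term of order $nh$, which has to be $o(\sqrt n)$. This is the balance condition $nh^2\to0$, also imposed in the recent work of Ogihara and Uehara~\cite{OU} on L\'evy processes. For synchronous data it can be relaxed by using a parametric model for the drift (Kessler~\cite{K}, Uchida and Yoshida~\cite{UY}), and parametric Markov models can be estimated from random times at a fixed frequency (A\"it-Sahalia and Mykland~\cite{AM}, Duffie and Glynn~\cite{DG}). However, one attraction of omitting the drift is that no model for it is needed. This leads to two questions. Is a balance condition necessary when the drift is unknown? If so, what can be learned about $\BS$ when it fails?

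We answer both questions when the two sampling processes are stationary, mixing, and independent of each other and of $X$. Let the drift have smoothness $\beta\geq0$, and set $\gamma=2\beta+1$ if it is nonrandom and $\gamma=\beta+1/2$ if it is only adapted. Under Assumptions (A1) and (A2) below, the minimax risk for $\BS_{12}$ is, up to constants,
\begin{equation}\label{intro-rate}
1\wedge\inf_{\delta>0}\bigg\{\delta^\gamma+\bigg(T\int_0^\delta\frac{\chi_1(u)\chi_2(u)}{u^2}\,du\bigg)^{-1/2}\bigg\},
\qquad \chi_l(u)=E\bigg[\frac{(\tau_l\wedge (u/h_l))^2}{\tau_l}\bigg],
\end{equation}
where $h_l\tau_l$ is a typical duration of the $l$-th component. No relation between $T\geq1$, $h_1\leq1$ and $h_2\leq1$ is required. The formula has three consequences.

First, the rate $n^{-1/2}$ is attainable exactly when $nh^{2\gamma}=O(1)$. For bounded nonrandom drifts this reads $nh^2=O(1)$, so the exponent in the usual balance condition cannot be improved by any estimator. For adapted drifts bounded in $L^4$ it reads $T=O(1)$.

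Second, beyond the threshold new rates appear, and nonsynchronicity changes their exponents. For Poisson sampling with $h_1=h_2=h$ and $\beta=0$ they are as follows. The last column is a lower bound for the maximal risk of the Hayashi--Yoshida estimator.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
drift & variances & covariance, correlation & Hayashi--Yoshida\\ \hline
nonrandom, $x=nh^2\geq1$ & $hx^{-1/3}$ & $h(x\log^2(ex))^{-1/5}$ & $h$\\
adapted & $h^{1/2}T^{-1/4}$ & $h^{1/2}(T\log^2(eT))^{-1/8}$ & $h^{1/2}$
\end{tabular}
\end{center}

Third, the covariance can be estimated consistently at a fixed frequency, even if no short duration ever occurs. For random drifts this is impossible, uniformly over the class, from a regular synchronous grid. The information comes from the occasions when the two components are recorded at nearly, but not exactly, the same time.

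It is a classical fact that random sampling can prevent aliasing in the spectral analysis of stationary processes (Shapiro and Silverman~\cite{SS}, Masry~\cite{M}), and our upper bounds rest on this principle. The closest minimax results concern the noise variance in nonparametric regression with an unknown mean. Wang et al.~\cite{WBCL} treated a fixed design, and Shen et al.~\cite{SGWH} showed that close pairs of design points improve the rate under a random design. We borrow the use of close pairs for the variances, and moment matching for the lower bounds, from these papers. For the covariance, the main point is that the quantity ${\rm tr}(GG^\top)$ of \cite{OY,O22}, where $G$ is the matrix of normalized overlaps $|I\cap J|/\sqrt{|I||J|}$ of observation intervals, splits in expectation into contributions of individual frequencies. The drift can imitate a change of size $\delta^\gamma$ in the covariance at frequencies below $1/\delta$. The integral in \eqref{intro-rate} measures what is left above $1/\delta$.

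Our results concern rates, and we do not identify optimal constants. Sampling processes that depend on each other, which are allowed in \cite{O22}, are not covered.

Section~\ref{sec-set} defines the model and the estimators, and Section~\ref{sec-up} gives their error bounds. The minimax theorem and its consequences, including a version with observation noise, are in Section~\ref{sec-min}. Section~\ref{sec-suff} verifies the assumptions for renewal sampling. The proofs are in Section~\ref{sec-proofs}.

\section{Main results}

\subsection{Settings}\label{sec-set}

Let $T\geq1$ and $h_1,h_2\in(0,1]$. Let $\BN^1$ and $\BN^2$ be stationary simple point processes on $\R$ with intensity one, almost surely nonempty. Throughout, $\BN^1$, $\BN^2$ and $\mathcal F_T$ are independent. Let $\Pi_l$ be the set of points of $\BN^l$ multiplied by $h_l$. The data are the pairs
\[
(t,X^l_t),\qquad t\in(\Pi_l\cap[0,T])\cup\{0,T\},\quad l=1,2.
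\]
Let $\cI_l$ be the family of intervals $I=(s,t]$ between consecutive points of $\Pi_l$, and write $|I|=t-s$ and $\Delta_IX^l=X^l_t-X^l_s$. Under the Palm distribution of $\BN^l$, let $\tau_l$ be the distance from the point at the origin to the next point, and let $F_l$ be its distribution function. Then $E[\tau_l]=1$, so that $F_l(1)>0$, and Campbell's formula states that
\begin{equation}\label{campbell}
E\bigg[\sum_{I\in\cI_l}f(\inf I,|I|)\bigg]=\frac1{h_l}\int_\R E[f(t,h_l\tau_l)]\,dt .
\end{equation}

Fix $\beta\geq0$ and $K\geq4$, and put $m=\lceil\beta\rceil$ and $\nabla_uf(t)=f(t+u)-f(t)$. We consider three nested classes.
\begin{itemize}
\item $\Pad$ consists of all processes \eqref{SDE}, on any filtered probability space, such that the eigenvalues of $\Sigma_t$ lie in $[K^{-1},K]$ and
\begin{equation}\label{holder}
\|\mu_t\|_{L^4}\leq K,\qquad \|\nabla_u^m\mu_t\|_{L^4}\leq Ku^\beta
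\end{equation}
whenever $u>0$ and the time arguments involved belong to $[0,T]$.
\item $\Pex$ consists of the members of $\Pad$ for which the whole process $\mu$ is $\mathcal F_0$-measurable.
\item $\Pdet$ consists of the members of $\Pad$ for which $\mu$ is nonrandom and $\Sigma_t$ is a nonrandom constant.
\end{itemize}
For $\beta=0$, condition \eqref{holder} only requires boundedness in $L^4$. For large $K$, the class $\Pex$ with $\beta=0$ contains the processes of \cite{O22}, shifted to start at zero. Likewise, $\Pad$ with $\beta=1/2$ contains any diffusion with a Lipschitz drift, a bounded and uniformly elliptic diffusion coefficient, and bounded fourth moments. The symbol $\cP$ stands for any of the three classes, and
\[
\gamma=\beta+\tfrac12\quad\text{for }\Pad,\qquad\qquad\gamma=2\beta+1\quad\text{for }\Pex\text{ and }\Pdet .
\]

We now construct the estimators. Fix an integer $p\geq m+2$. For a lag $\delta\in(0,h]$, set
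\[
w_{IJ}=\frac1{|I||J|}\sum_{j=-p}^p(-1)^j\binom{2p}{p+j}\,|I\cap(J+j\delta)|,
\]
\begin{equation}\label{UV}
U(\delta)=\sum_{I,J}w_{IJ}\,\Delta_IX^1\Delta_JX^2,\qquad V(\delta)=\sum_{I,J}w_{IJ}\,|I\cap J|.
\end{equation}
The sums run over $I\in\cI_1$ and $J\in\cI_2$ that are contained in $[0,T]$ and satisfy $|I|\leq h_1$ and $|J|\leq h_2$. Let $\HS_{12}(\delta)$ be the point of $[-K,K]$ nearest to $U(\delta)/V(\delta)$, and let $\HS_{12}(\delta)=0$ if $V(\delta)\leq0$. To see the meaning of $U(\delta)$, let $\xi^l$ be the slope of the linear interpolation of $X^l$ on the retained intervals, and zero elsewhere. Then $U(\delta)=\int\nabla_\delta^p\xi^1\,\nabla_\delta^p\xi^2\,dt$. When $nh^{2\gamma}$ is large, the best lag is much shorter than $h$.

For the variances, let $\delta\in(0,h_l]$ satisfy $F_l(\delta/h_l)>0$, and let $\nu$ be the conditional law of $h_l\tau_l/\delta$ given $h_l\tau_l\leq\delta$. Let $q$ be the polynomial of degree at most $2m$ such that
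\begin{equation}\label{q}
\int q\,d\nu=1,\qquad\int z^jq(z)\,\nu(dz)=0\quad(1\leq j\leq2m).
\end{equation}
It equals $1$ if $\beta=0$, and it exists under Assumption (A3) below. We set
\[
\HS_{ll}(\delta)=\frac{h_l}{TF_l(\delta/h_l)}\sum_{I\in\cI_l,\ I\subset[0,T],\ |I|\leq\delta}q\Big(\frac{|I|}\delta\Big)\frac{(\Delta_IX^l)^2}{|I|}.
\]
Unlike $\HS_{12}(\delta)$, this estimator uses the law $F_l$.

Positive constants $c$ and $C$ may change from line to line. They depend only on $\beta$, $K$, $p$ and the laws of $\BN^1$ and $\BN^2$, and never on $T$, $h_1$, $h_2$ or $\delta$. We write $x\asymp y$ if $cy\leq x\leq Cy$.

\subsection{Error bounds for the estimators}\label{sec-up}

Let $\varrho_l(k)$ be the maximal correlation between square integrable functions of the restrictions of $\BN^l$ to $(-\infty,0]$ and to $[k,\infty)$. Each of the following conditions refers to both $l=1$ and $l=2$.

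\begin{description}
\item[Assumption (A1).] $\sum_{k\geq1}\varrho_l(k)<\infty$.
\item[Assumption (A2).] Under the Palm distribution, $E[\BN^l([-1,1])\mid\tau_l]$ is bounded on $\{\tau_l\leq1\}$.
\item[Assumption (A3).] There is $a_l\in(0,\infty)$ such that $F_l(u)\asymp u^{a_l}$ for $0<u\leq1$.
\end{description}

Assumption (A3) is used only for the variances, for the correlation, and to make rates explicit. With $\chi_l$ as in \eqref{intro-rate}, define the effective sample sizes
\[
\Lambda_{12}(\delta)=T\int_0^\delta\frac{\chi_1(u)\chi_2(u)}{u^2}\,du,\qquad\Lambda_{ll}(\delta)=\frac T{h_l}F_l\Big(\frac\delta{h_l}\Big),
\]
and, for $(l,l')\in\{(1,1),(2,2),(1,2)\}$, the rates
\[
r_{ll'}=1\wedge\inf_{\delta>0}\big\{\delta^\gamma+\Lambda_{ll'}(\delta)^{-1/2}\big\}.
\]

\begin{theorem}\label{thm-up}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] For $0<\delta\leq h$,
\[
\sup_{\cP}E|\HS_{12}(\delta)-\BS_{12}|\leq C\big\{\delta^\gamma+\Lambda_{12}(\delta)^{-1/2}\big\}.
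\]
\item[(ii)] Suppose in addition that $\beta=0$ or that (A3) holds. For $0<\delta\leq h_l$ with $\Lambda_{ll}(\delta)>0$,
\[
\sup_{\cP}E|\HS_{ll}(\delta)-\BS_{ll}|\leq C\big\{\delta^\gamma+\Lambda_{ll}(\delta)^{-1/2}\big\}.
\]
\end{enumerate}
\end{theorem}

The best lag depends on $\gamma$ and on the laws of the durations. For the covariance it can be chosen from the data at a logarithmic cost, by the method of Lepski~\cite{L} in the form given by Goldenshluger and Nemirovski~\cite{GN}. Let $L\geq1$. For $\delta\in\{2^{-j}h;\ 0\leq j\leq\lceil\log_2(2n)\rceil\}$, put
\[
\mathcal C_\delta=\big\{x\in[-K,K];\ |U(\delta)-xV(\delta)|\leq L\big(\sqrt{V(\delta)\vee0}+L\big)\big\}.
\]
Intersect these intervals successively, in increasing order of $\delta$. Let $\tilde\Sigma_{12}$ be the midpoint of the last nonempty intersection, or $0$ if there is none.

\begin{proposition}\label{prop-adapt}
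Assume (A1) and (A2). Then $\sup_{\cP}P(|\tilde\Sigma_{12}-\BS_{12}|>CLr_{12})\leq C\log(2n)/L$.
\end{proposition}

\subsection{Minimax optimality}\label{sec-min}

Let $\cR_{ll'}=\inf_{\hat S}\sup_{\cP}E|\hat S-\BS_{ll'}|$, where $\hat S$ ranges over all measurable functions of the data. Define $\cR_\rho$ in the same way for the correlation $\BS_{12}/(\BS_{11}\BS_{22})^{1/2}$. The following is our main theorem.

\begin{theorem}\label{thm-main}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] For each of $\Pad$, $\Pex$ and $\Pdet$, we have $\cR_{12}\asymp r_{12}$.
\item[(ii)] For $\Pad$ and $\Pex$, we have $\cR_{ll}\geq cr_{ll}$.
\item[(iii)] Suppose that (A3) holds, or that $\beta=0$ and $\cP\in\{\Pad,\Pex\}$. Then
\[
\cR_{ll}\asymp r_{ll},\qquad\cR_\rho\asymp r_{11}+r_{22}+r_{12}.
\]
\end{enumerate}
All lower bounds remain valid if $\Sigma_t$ is known to be constant and nonrandom.
\end{theorem}

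Thus arbitrary stochastic volatility costs nothing in the rate, whereas allowing the drift to depend on the past of $W$ halves the exponent $\gamma$.

\begin{corollary}\label{cor-gen}
Assume (A1) and (A2).
\begin{enumerate}
\item[(i)] Along any sequence of $(T,h_1,h_2)$, we have $\cR_{12}=O(n^{-1/2})$ if and only if $nh^{2\gamma}=O(1)$.
\item[(ii)] $\cR_{12}\leq C\{n^{-1/2}+h^\gamma(nh^{2\gamma})^{-\gamma/(2\gamma+3)}\}\leq CT^{-\gamma/(2\gamma+3)}$. The first inequality is sharp up to constants if $h_1=h_2$ and $E[1/\tau_1]+E[1/\tau_2]<\infty$.
\item[(iii)] Let $\cP\in\{\Pad,\Pex\}$ and fix $h_1$ and $h_2$. Then $\cR_{ll}\to0$ as $T\to\infty$ if and only if $F_l(u)>0$ for all $u>0$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor-exp}
Assume (A1)--(A3) and $h_1=h_2=h$. Put
\[
x=nh^{2\gamma},\qquad D=1+(a_1\wedge1)+(a_2\wedge1),\qquad\ell=\#\{l;\ a_l=1\}.
\]
If $x\leq1$, then $\cR_{ll}\asymp\cR_{12}\asymp n^{-1/2}$. If $x\geq1$, then
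\[
\cR_{ll}\asymp h^\gamma x^{-\gamma/(2\gamma+a_l)},\qquad\cR_{12}\asymp h^\gamma\big(x\log^\ell(ex)\big)^{-\gamma/(2\gamma+D)}.
\]
\end{corollary}

Poisson sampling has $a_1=a_2=1$, $D=3$ and $\ell=2$. By Corollary~\ref{cor-gen}(ii), $\cR_{12}=o(h^\gamma)$ whenever $nh^{2\gamma}\to\infty$. The next result shows that neither the standard estimator nor the standard design achieves this. The Hayashi--Yoshida estimator is $\HS^{\rm HY}=T^{-1}\sum\Delta_IX^1\Delta_JX^21_{\{I\cap J\neq\emptyset\}}$, where the sum is over all observation intervals of the two components.

\begin{proposition}\label{prop-HY}
\begin{enumerate}
\item[(i)] $\sup_{\cP}E|\HS^{\rm HY}-\BS_{12}|\geq ch^{\gamma\wedge1}$.
\item[(ii)] If $n$ is an integer and the data are replaced by $(X_{jh})_{j=0}^n$, then the minimax risk for $\BS_{12}$ over $\Pad$ or $\Pex$ is at least $ch^\gamma$.
\end{enumerate}
\end{proposition}

The exponent $\gamma/(2\gamma+3)$ does not rely on short durations, and it persists under observation noise.

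\begin{theorem}\label{thm-noise}
Assume (A1) and (A2), $h_1=h_2=h$ and $Th^{2\gamma+1}\geq1$. Suppose that $N(0,v)$ errors, independent of each other and of everything else, are added to the observed values, where $v>0$. Then, for each of the three classes, the minimax risk for $\BS_{12}$ is of order $(h^2/T)^{\gamma/(2\gamma+3)}$, with constants that also depend on $v$.
\end{theorem}

\subsection{Sufficient conditions for the assumptions}\label{sec-suff}

\begin{proposition}\label{prop-ren}
Let $\BN^1$ and $\BN^2$ be stationary renewal processes. Suppose that each $F_l$ has a nonzero absolutely continuous component, and that $E[\tau_l-u\mid\tau_l>u]$ is bounded on $\{u\geq0;\ F_l(u)<1\}$. Then (A1) and (A2) hold.
\end{proposition}

Gamma durations with any shape parameter $a_l$ therefore satisfy (A1)--(A3). Durations that have a density and are bounded away from zero and infinity, like those considered in \cite{OU}, satisfy (A1) and (A2). For the latter schemes and fixed $h_1=h_2$, Corollary~\ref{cor-gen} gives $\cR_{12}\asymp T^{-\gamma/(2\gamma+3)}$ as $T\to\infty$ (with constants depending on $h$), while $\cR_{11}$ and $\cR_{22}$ do not tend to zero for $\Pad$ and $\Pex$.

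\section{Proofs}\label{sec-proofs}

\subsection{Preliminary results}

By symmetry we assume $h=h_1\geq h_2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\R)$, and $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$. The symbol of a Fourier multiplier $R$ is denoted by $\hat R$. We extend $\mu$ and $b$ by zero outside $[0,T]$, so that $X$ is constant on each side of this interval, and we put $M_t=\int_0^tb_s\,dW_s$. By the inequalities of Minkowski and Burkholder--Davis--Gundy,
\begin{equation}\label{L4}
\Big\|\int f\,dX^l\Big\|_{L^4}\leq C\|f\|
\end{equation}
for nonrandom $f\in L^2(\R)$ supported in an interval of length at most $2p+3$.

For $a>0$, let
\[
\Phi_a(\omega)=\frac{|\hat 1_{(0,a]}(\omega)|^2}a=\frac{4\sin^2(a\omega/2)}{a\omega^2}.
\]
Then $0\leq\Phi_a\leq a$ and $\int\Phi_a=2\pi$. For a Borel set $S\subset(0,\infty)$, put $\cI_l^S=\{I\in\cI_l;\ |I|/h_l\in S\}$ and
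\[
\kappa_l^S(\omega)=h_l^{-1}E\big[\Phi_{h_l\tau_l}(\omega)1_S(\tau_l)\big].
\]
Define $\chi_l^S$ and $\Lambda_{12}^S$ by inserting $1_S(\tau_l)$ into the expectation that defines $\chi_l$. The superscript is omitted if $S=(0,\infty)$. For Poisson sampling, $\kappa_l(\omega)=\log(1+h_l^2\omega^2)/(h_l^2\omega^2)$, which is the origin of the logarithms in the rates.

\begin{lemma}\label{lem-trace}
Let $R$ be a real Fourier multiplier with a bounded symbol. For a nonrandom bounded interval $I$,
\begin{equation}\label{trace1}
E\bigg[\sum_{J\in\cI_2^S}\frac{\langle R1_I,1_J\rangle^2}{|I||J|}\bigg]=\frac1{2\pi}\int|\hat R|^2\,\Phi_{|I|}\,\kappa_2^S\,d\omega .
\end{equation}
Moreover,
\begin{equation}\label{trace2}
E\bigg[\sum_{I\in\cI_1^S,\ \inf I\in[0,T]}\ \sum_{J\in\cI_2^S}\frac{\langle R1_I,1_J\rangle^2}{|I||J|}\bigg]=\frac T{2\pi}\int|\hat R|^2\,\kappa_1^S\kappa_2^S\,d\omega .
\end{equation}
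\end{lemma}

\begin{proof}
Plancherel's identity gives $a^{-1}\int\langle f,1_{(t,t+a]}\rangle^2dt=(2\pi)^{-1}\int|\hat f|^2\Phi_a$ for real $f\in L^2(\R)$. Taking $f=R1_I$ and using \eqref{campbell} for $l=2$, we get \eqref{trace1}. Since $\Pi_1$ and $\Pi_2$ are independent, \eqref{campbell} for $l=1$ then gives \eqref{trace2}.
\end{proof}

When $R$ is the identity, \eqref{trace2} is the decomposition of ${\rm tr}(GG^\top)$ mentioned in the Introduction, apart from boundary terms. We shall often use the facts that
\begin{equation}\label{mono}
\chi_l^S(u)\text{ is nondecreasing},\qquad\chi_l^S(u)/u^2\text{ is nonincreasing},\qquad\kappa_l^S(\omega)\leq4\chi_l^S(1/|\omega|).
\end{equation}

\begin{lemma}\label{lem-freq}
Let $\delta>0$ and $\lambda=\Lambda_{12}^S(\delta)/T$. Then
\begin{gather}
(1\wedge|\omega\delta|)^4\kappa_1^S(\omega)\kappa_2^S(\omega)\leq C\delta\lambda,\qquad\int(1\wedge|\omega\delta|)^4\kappa_1^S\kappa_2^S\,d\omega\leq C\lambda,\label{freq-up}\\
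\int\sin^{2p}(\omega\delta/2)\,\kappa_1^S\kappa_2^S\,d\omega\geq c\lambda.\label{freq-low}
\end{gather}
Furthermore, $\Lambda_{12}^{(0,1]}(\delta)\asymp\Lambda_{12}(\delta)$, and
\begin{equation}\label{Lam}
\Lambda_{12}(\infty)\leq2n,\qquad\Lambda_{12}(2\delta)\leq8\Lambda_{12}(\delta),\qquad\Lambda_{12}(\delta)\geq cn(\delta/h)^3\quad\text{if }\delta\leq h.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{mono}, we have $(1\wedge|\omega\delta|)^2\kappa_l^S(\omega)\leq4\chi_l^S(\delta)$ and $\lambda\geq\chi_1^S(\delta)\chi_2^S(\delta)/(3\delta)$. This proves the first bound in \eqref{freq-up}, which also controls the integral over $|\omega|\leq1/\delta$. The rest of the integral is at most $32\int_{1/\delta}^\infty\chi_1^S(1/\omega)\chi_2^S(1/\omega)\,d\omega=32\lambda$.

There is an absolute constant $c_*>0$ such that, for all $a,\Omega>0$, the set
\[
\{\omega\in[\Omega,2\Omega];\ |\sin(a\omega/2)|<c_*(1\wedge a\Omega)\}
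\]
has measure at most $\Omega/4$. Indeed, for small $c_*$ it is empty if $a\Omega\leq1$, and otherwise $a\omega/2$ runs through an interval of length at least $1/2$. Let $\Omega\geq1/\delta$, and apply this with $a=\delta$, $h_1\tau_1$ and $h_2\tau_2$, where $\tau_1$ and $\tau_2$ are independent. A set of measure at least $\Omega/4$ avoids the three exceptional sets. Integrating over it and taking expectations, we obtain
\[
\int_\Omega^{2\Omega}\sin^{2p}(\omega\delta/2)\,\kappa_1^S\kappa_2^S\,d\omega\geq c\,\Omega\,\chi_1^S(1/\Omega)\chi_2^S(1/\Omega)\geq c\int_\Omega^{2\Omega}\chi_1^S(1/\omega)\chi_2^S(1/\omega)\,d\omega .
\]
Summation over $\Omega=2^j/\delta$, $j\geq0$, gives \eqref{freq-low}.

For $z>0$ we have
\[
E\bigg[\frac{(\tau_l\wedge z)^2}{\tau_l}1_{\{\tau_l>1\}}\bigg]\leq(1\wedge z)^2,\qquad E\bigg[\frac{(\tau_l\wedge z)^2}{\tau_l}1_{\{\tau_l\leq1\}}\bigg]\geq(1\wedge z)^2E[\tau_l1_{\{\tau_l\leq1\}}].
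\]
Hence $\chi_l^{(0,1]}\asymp\chi_l$, and $\chi_l(u)\geq c(u/h)^2$ for $u\leq h$. This proves the comparison of $\Lambda_{12}^{(0,1]}$ with $\Lambda_{12}$ and the last bound in \eqref{Lam}. The other two bounds follow from $\chi_2\leq1$, $\int_0^\infty\chi_1(u)u^{-2}du=2/h$ and $\chi_l(2u)\leq4\chi_l(u)$.
\end{proof}

Averaging our statistics over the sampling times will produce quadratic forms in the continuous path. For a real, even, integrable function $g$, let
\[
Q_{ll'}(g)=\frac1{2\pi}\int g(\omega)\,\widehat{dX^l}(\omega)\,\overline{\widehat{dX^{l'}}(\omega)}\,d\omega,\qquad\widehat{dX^l}(\omega)=\int_0^Te^{-i\omega t}dX^l_t .
\]

\begin{lemma}\label{lem-Q}
Let $0<\delta\leq1$ and $A=(2\pi)^{-1}\int g>0$. Suppose that
\[
A\delta\leq C,\qquad\int|g|\leq CA,\qquad|g(\omega)|\leq CA\delta(1\wedge|\omega\delta|)^{2m}.
\]
Then $\sup_{\cP}E|Q_{ll'}(g)-TA\BS_{ll'}|\leq C(TA\delta^\gamma+\sqrt{TA})$.
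\end{lemma}

\begin{proof}
Write $\widehat{dX}=\widehat{dM}+\hat\mu$, and let $\check g$ be the inverse Fourier transform of $g$. By It\^o's formula and the stochastic Fubini theorem, the part of $Q_{ll'}(g)$ that is quadratic in $M$ equals
\[
TA\BS_{ll'}+\int_0^T\!\!\int_0^t\check g(t-s)\,\big(dM^l_s\,dM^{l'}_t+dM^{l'}_s\,dM^l_t\big).
\]
The iterated integral has second moment at most $CT\|\check g\|^2\leq CT\sup|g|\int|g|\leq CTA$.

Next, $(1\wedge|\omega\delta|)^{2m}\leq C\delta^{-1}\int_0^\delta|e^{i\omega u}-1|^{2m}du$. By \eqref{holder}, $E\|\nabla_u^m\mu\|^2\leq C(Tu^{2\beta}+u)$, where the second term accounts for those $t$ for which $[t,t+mu]$ contains $0$ or $T$. Plancherel's identity therefore gives
\begin{equation}\label{driftdrift}
E\int|g||\hat\mu|^2d\omega\leq C\big(TA\delta^{2\beta+1}+A\delta^2\big).
\end{equation}
Since $A\delta^2\leq C(1\wedge\sqrt{TA})$, this is the required bound for the part that is quadratic in $\mu$.

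Two mixed terms remain. We have $E\int|g||\widehat{dM}|^2d\omega\leq CTA$. By the Cauchy--Schwarz inequality and \eqref{driftdrift}, each mixed term has first absolute moment at most $C(TA\delta^{\beta+1/2}+\sqrt{TA})$. This settles the case of $\Pad$. If $\mu$ is $\mathcal F_0$-measurable, a mixed term is an It\^o integral of the form $\int_0^T(\check g*\mu^l)(t)\,dM^{l'}_t$, whose second moment is at most $CT\sup|g|^2\leq CTA$.
\end{proof}

\begin{lemma}\label{lem-mix}
Assume (A1). Let $(U_j)$ be finitely many square integrable variables, indexed by integers. Suppose that $U_j$ is a function of $X$ and of the restrictions of $\Pi_1$ and $\Pi_2$ to $[(j-p-3)h,(j+p+3)h]$. Then
\[
E\bigg[\Big(\sum_j(U_j-E[U_j|X])\Big)^2\bigg]\leq C\sum_jE[U_j^2].
\]
If only $\Pi_l$ is involved, the same holds with $h_l$ in place of $h$.
\end{lemma}

\begin{proof}
For independent pairs of $\sigma$-fields, the maximal correlation of the joined $\sigma$-fields is the largest of the individual maximal correlations. This is the theorem of Cs\'aki and Fischer; see \cite[Theorem 5.1]{Br}. Since $h_2\leq h$, the conditional correlation of $U_j$ and $U_{j'}$ given $X$ is thus bounded in absolute value by $\max_l\varrho_l(|j-j'|-2p-6)$ when $|j-j'|>2p+6$. These bounds are summable in $j-j'$ by (A1).
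\end{proof}

\subsection{Error bound for $\HS_{12}$}

For later use, we let the sums in \eqref{UV} run over the intervals of $\cI_1^S$ and $\cI_2^S$ contained in $[0,T]$, where $S\subset(0,1]$ and $P(\tau_l\in S)>0$ for $l=1,2$. The estimator of Section~\ref{sec-set} corresponds to $S=(0,1]$. Let $R=(\nabla_\delta^p)^*\nabla_\delta^p$. Then
\[
\hat R(\omega)=(2\sin(\omega\delta/2))^{2p},\qquad w_{IJ}=\frac{\langle R1_I,1_J\rangle}{|I||J|}.
\]
Put $g=\hat R\kappa_1^S\kappa_2^S$ and $A=(2\pi)^{-1}\int g$. By Lemma~\ref{lem-freq}, $TA\asymp\Lambda_{12}^S(\delta)$.

\begin{proposition}\label{prop-UV}
Assume (A1) and (A2), and let $0<\delta\leq h$. Uniformly over $\cP$,
\[
E|U(\delta)-TA\BS_{12}|+E|V(\delta)-TA|\leq C(TA\delta^\gamma+\sqrt{TA}).
\]
\end{proposition}

\begin{proof}
Let $U^*$ be defined like $U=U(\delta)$, but without the requirement $I,J\subset[0,T]$. Then
\[
U^*=\langle R\xi_*^1,\xi_*^2\rangle,\qquad\xi_*^l=\sum_{I\in\cI_l^S}\frac{\Delta_IX^l}{|I|}1_I .
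\]
By \eqref{L4}, $E\|\xi_*^l\|^2<\infty$. For $a>0$, the function $t\mapsto a^{-1}\int_{t-a}^t(X^l_{s+a}-X^l_s)\,ds$ has Fourier transform $\Phi_a\widehat{dX^l}$. Hence, by \eqref{campbell}, $E[\xi_*^l|X]$ has Fourier transform $\kappa_l^S\widehat{dX^l}$. Since $\xi_*^1$ and $\xi_*^2$ are conditionally independent given $X$, it follows that
\[
E[U^*|X]=Q_{12}(g).
\]
The function $g$ is nonnegative. As $p\geq m+2$, \eqref{freq-up} gives $g(\omega)\leq CA\delta(1\wedge|\omega\delta|)^{2m}$, and \eqref{Lam} gives $A\delta\leq C\delta/h\leq C$. Thus Lemma~\ref{lem-Q} applies to $g$.

Write $U^*=\sum_jU_j$, where $U_j$ collects the terms with $\inf I\in(jh,(j+1)h]$. Let $N_j$ be the number of such $I\in\cI_1^S$, and let $\sum_I^{(j)}$ denote summation over them. Only a nonrandom set of at most $Cn$ indices $j$ contributes. Retained intervals have length at most $h$, and $w_{IJ}=0$ if the distance between $I$ and $J$ exceeds $p\delta$. So $U_j$ has the locality required in Lemma~\ref{lem-mix}. Conditionally on the sampling times, \eqref{L4} and H\"older's inequality bound the $L^2$ norm of $\Delta_IX^1\sum_Jw_{IJ}\Delta_JX^2$ by $C(\sum_Jw_{IJ}^2|I||J|)^{1/2}$. Therefore
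\begin{equation}\label{block}
E[U_j^2]\leq CE\bigg[N_j\sum\nolimits_I^{(j)}\sum_{J\in\cI_2^S}w_{IJ}^2|I||J|\bigg].
\end{equation}
We integrate out $\Pi_2$ by \eqref{trace1}. For each $I$ in the sum, $N_j$ is at most the number of points of $\Pi_1$ within distance $h$ of $\inf I$. By the definition of the Palm distribution and (A2), the right-hand side of \eqref{block} is at most
\[
CE\bigg[1_S(\tau_1)\int\hat R^2\,\Phi_{h\tau_1}\kappa_2^S\,d\omega\bigg]=Ch\int\hat R^2\kappa_1^S\kappa_2^S\,d\omega\leq ChA .
\]
Lemma~\ref{lem-mix} now yields $E[(U^*-Q_{12}(g))^2]\leq CTA$.

In a nonzero term of $U^*-U$, one of $I$ and $J$ contains $0$ or $T$. Such terms belong to a bounded number of blocks $U_j$, and \eqref{block} remains true when some of the weights are replaced by zero. Thus $E[(U^*-U)^2]\leq ChA\leq CTA$. Together with Lemma~\ref{lem-Q}, this proves the bound for $U$.

The lower bound on the eigenvalues of $\Sigma_t$ has not been used. We may therefore apply the bound for $U$ when $X^1=X^2$ is a standard Wiener process. In that case $\BS_{12}=1$ and $E[U|\Pi_1,\Pi_2]=V$, and Jensen's inequality gives the bound for $V$.
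\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm-up}(i).}
Distinguishing the cases $|V-TA|\leq TA/2$ and $|V-TA|>TA/2$, we find
\begin{equation}\label{ratio}
|\HS_{12}(\delta)-\BS_{12}|\leq\frac{4K}{TA}\big(|U-TA\BS_{12}|+|V-TA|\big).
\end{equation}
For $S=(0,1]$ we have $TA\asymp\Lambda_{12}(\delta)$ by Lemma~\ref{lem-freq}. Proposition~\ref{prop-UV} completes the proof.\qed

\subsection{Error bound for $\HS_{ll}$}

\noindent{\bf Proof of Theorem~\ref{thm-up}(ii).}
We first show that $\sup_{[0,1]}|q|\leq C$. This is clear for $\beta=0$. Under (A3) we have $cz^{a_l}\leq\nu([0,z])\leq Cz^{a_l}$ for $0\leq z\leq1$. The probability measures on $[0,1]$ with this property form a weakly compact set, and each has infinite support. Their Gram matrices of $1,z,\dots,z^{2m}$ are therefore uniformly positive definite. So \eqref{q} has a unique solution, with bounded coefficients.

Put $A=\Lambda_{ll}(\delta)/T$ and $U=TA\HS_{ll}(\delta)$. Let $U^*$ be the same sum without the requirement $I\subset[0,T]$. By \eqref{campbell} and Plancherel's identity, $E[U^*|X]=Q_{ll}(g)$, where
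\[
g(\omega)=A\int q(z)\Phi_{\delta z}(\omega)\,\nu(dz).
\]
We have $\int g=2\pi A$, $\int|g|\leq CA$, $|g|\leq CA\delta$ and $A\delta\leq1$. In the expansion
\[
\Phi_{\delta z}(\omega)=2\delta\sum_{j\geq0}\frac{(-1)^j(\omega\delta)^{2j}z^{2j+1}}{(2j+2)!},
\]
the terms with $j<m$ are annihilated by \eqref{q}. Hence $|g(\omega)|\leq CA\delta(1\wedge|\omega\delta|)^{2m}$, and Lemma~\ref{lem-Q} applies.

Let $U_j$ collect the terms of $U^*$ with $\inf I\in(jh_l,(j+1)h_l]$, and let $N_j$ be their number. By \eqref{L4}, the definition of the Palm distribution and (A2),
\[
E[U_j^2]\leq CE[N_j^2]\leq CF_l(\delta/h_l)=Ch_lA .
\]
As before, Lemma~\ref{lem-mix} gives $E[(U^*-Q_{ll}(g))^2]\leq CTA$, and the boundary blocks give $E[(U^*-U)^2]\leq Ch_lA$. Division by $TA$ finishes the proof.\qed

\subsection{Lower bounds}\label{sec-low}

We construct processes whose quadratic variation differs from that of a Wiener process, but which have the law of a Wiener process along any $\delta$-separated set of times. Brigo and Mercurio~\cite{BM} exhibited a phenomenon of this kind on a given grid. Here the construction must not depend on the sampling times, and the smoothness of the drift must be controlled.

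Fix a smooth function $y_0:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Fix $y_1\in C_c^\infty((0,1))$ with $\int y_1=\int y_0$. For $\eta\in[0,1]$, the intermediate value theorem provides $\vartheta\in[0,1]$ such that $y=y_0-\vartheta y_1$ satisfies
\begin{equation}\label{y}
\int_0^1y=\eta\int_0^1y^2 .
\end{equation}
Let $B$ be a two-sided Wiener process and $0<\delta\leq1$. With this $y$, put
\[
Y_t^\eta=\int_{-\infty}^ty\Big(\frac{t-s}\delta\Big)dB_s,\qquad\zeta_t^\eta=\frac1\delta\int_{-\infty}^ty'\Big(\frac{t-s}\delta\Big)dB_s,\qquad Z_t^\eta=B_t-\eta(Y^\eta_t-Y^\eta_0).
\]
Then $dY^\eta_t=dB_t+\zeta^\eta_tdt$, and so $dZ_t^\eta=(1-\eta)dB_t-\eta\zeta^\eta_tdt$. In particular, $Z^1$ is absolutely continuous. Since $y'\in C_c^\infty((0,1))$, we have, uniformly in $\eta$,
\begin{equation}\label{zeta}
\|\zeta_t^\eta\|_{L^4}\leq C\delta^{-1/2},\qquad\|\nabla_u^m\zeta_t^\eta\|_{L^4}\leq C\delta^{-1/2}(1\wedge (u/\delta))^m\leq C\delta^{-\beta-1/2}u^\beta .
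\end{equation}
Moreover, $\int f\,dY^\eta=\int\Psi_\eta f\,dB$, where $\Psi_\eta$ is the multiplier with symbol $\psi_\eta(\delta\omega)$ and
\[
\psi_\eta(\omega)=1+\int_0^1y'(u)e^{i\omega u}du=-i\omega\int_0^1y(u)e^{i\omega u}du .
\]
The functions $\psi_\eta$ are uniformly bounded. Finally, for $u\geq\delta$, \eqref{y} gives
\begin{equation}\label{fake}
E[(Z^\eta_{t+u}-Z^\eta_t)^2]=u-2\eta\delta\int_0^1y+2\eta^2\delta\int_0^1y^2=u .
\end{equation}
Below, $B^1,B^2,B^3$ are Wiener processes, independent of each other and of $B$. For $\Pad$ we use the filtration generated by the past increments of these four processes. For $\Pex$ we add the whole path of $B$ to $\mathcal F_0$.

\begin{proposition}\label{prop-two}
Let $\cP\in\{\Pad,\Pex\}$, $0<\delta\leq1$ and $0<\epsilon\leq c_0\delta^\gamma$, where $c_0$ is a sufficiently small constant. For each $(l,l')$ there are two members of $\cP$ with constant nonrandom $\Sigma_t$ and the following properties. Their values of $\BS_{ll'}$ differ by at least $c\epsilon$, and so do their correlations. The total variation distance between the two laws of the data is at most $C\epsilon(1+\Lambda_{ll'}(\delta))^{1/2}$.
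\end{proposition}

\begin{proof}
{\it The case $(l,l')=(1,2)$.} The two processes correspond to the two signs in
\begin{align*}
X&=\big(B,\ B^1\pm\epsilon(Y^0-Y^0_0)\big)&&\text{for }\Pad,\\
X&=(B^1,B^2)+\sqrt\epsilon\,B^3\,(1,\pm1)+\sqrt\epsilon\,Z^1\,(1,\mp1)&&\text{for }\Pex .
\end{align*}
They belong to the class by \eqref{zeta}. We have $\BS_{12}=\pm\epsilon$, and the variances do not depend on the sign. In both cases
\begin{equation}\label{form}
{\rm Var}\Big(\int f_1\,dX^1+\int f_2\,dX^2\Big)=\mathcal Q(f_1,f_2)\pm2\epsilon\langle Rf_1,f_2\rangle,
\end{equation}
where $\mathcal Q(f_1,f_2)\geq\|f_1\|^2+\|f_2\|^2$ does not depend on the sign. The symbol of $R$ is $\overline{\psi_0(\delta\omega)}$ for $\Pad$, and $1-|1-\psi_1(\delta\omega)|^2$ for $\Pex$. Both satisfy
\[
|\hat R(\omega)|\leq C(1\wedge|\omega\delta|)^2 .
\]
In the first case this is because $\int y=0$ when $\eta=0$. In the second, the function $1-|1-\psi_1|^2$ is bounded, smooth and even, and vanishes at zero.

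Given the sampling times, the normalized increments $\Delta_IX^l/|I|^{1/2}$ over the observation intervals form a centered Gaussian vector. Let $\Gamma_\pm$ be its covariance matrices. By \eqref{form}, their eigenvalues are at least $1/2$ if $c_0$ is small. The diagonal blocks of $\Gamma_+-\Gamma_-$ vanish, and its off-diagonal block has entries $2\epsilon\langle R1_I,1_J\rangle/\sqrt{|I||J|}$. At most two observation intervals of each component do not belong to $\cI_l$. By Bessel's inequality, each of the corresponding rows or columns has norm at most $C\epsilon$. Hence \eqref{trace2} and \eqref{freq-up} give, for the Frobenius norm,
\[
E\|\Gamma_+-\Gamma_-\|_F^2\leq C\epsilon^2\Big(1+T\int|\hat R|^2\kappa_1\kappa_2\,d\omega\Big)\leq C\epsilon^2(1+\Lambda_{12}(\delta)).
\]
We apply Lemma~\ref{lem-app}(i) conditionally, and then average over the sampling times.

{\it The case $l=l'$.} We take $l=1$; the argument does not use $h_1\geq h_2$. Let $X=(B^1+Z,B^1)$. For the first process take $Z=B^2$. For the second take
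\begin{equation}\label{Zalt}
Z=Z^\epsilon\quad\text{for }\Pad,\qquad\qquad Z=\sqrt{1-\epsilon}\,B^2+\sqrt\epsilon\,Z^1\quad\text{for }\Pex .
\end{equation}
Then $\BS_{12}=\BS_{22}=1$, and $\BS_{11}$ changes from $2$ to $1+(1-\epsilon)^2$ or to $2-\epsilon$. Membership in the class follows from \eqref{zeta} and $K\geq4$. Revealing $B^1$ cannot decrease the total variation distance, so it suffices to compare the normalized increments of $Z$ at the observation times $t_0<t_1<\cdots$ of $X^1$.

For the first process their covariance matrix is the identity. For the second, write it as the identity plus $H$. The covariance operator of $dZ$ has symbol $1+O(\epsilon)$, so the operator norm of $H$ is at most $C\epsilon$. Let $e(u)=E[(Z_{|u|}-Z_0)^2]-|u|$. Since $Z$ has stationary increments,
\[
H=-\tfrac12\,\mathsf D\,\big(e(t_i-t_j)\big)_{i,j}\,\mathsf D^\top,
\]
where the matrix $\mathsf D$ maps values to normalized increments. By \eqref{fake}, $e(u)=0$ if $u=0$ or $|u|\geq\delta$. So the $i$-th row of the middle matrix vanishes unless $t_i$ is an endpoint of an observation interval shorter than $\delta$. By \eqref{campbell}, the expected number of such intervals is at most $\Lambda_{11}(\delta)+2$. Therefore
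\[
E\|H\|_F^2\leq C\epsilon^2E[{\rm rank}\,H]\leq C\epsilon^2(1+\Lambda_{11}(\delta)),
\]
and Lemma~\ref{lem-app}(i) applies again.
\end{proof}

The paths of the Gaussian drift $\zeta^1$ do not stay in a fixed H\"older ball. The next lemma removes this obstacle without a logarithmic loss.

\begin{lemma}\label{lem-det}
For each integer $N\geq1$ there are constants $c_N,C_N>0$ with the following property. If $\epsilon\leq c_N\delta^\gamma$, then the law on $C([0,T];\R^2)$ of each process constructed above for $\Pex$ is within total variation distance $C_N(T/\delta)\epsilon^N$ of a mixture of members of $\Pdet$ with the same $\BS$.
\end{lemma}

\begin{proof}
The drift is either zero or $\sqrt\epsilon\,\zeta^1$ times a fixed vector. It is independent of the martingale part, which is a nondegenerate Wiener process. Let $(e_\alpha)$ be the union of the Haar bases of the cells $(j\delta,(j+1)\delta]$, $-1\leq j\leq T/\delta$. We count the constant function of a cell as belonging to level $0$. On $[0,T]$,
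\[
\zeta^1=\sum_\alpha G_\alpha f_\alpha,\qquad f_\alpha(t)=\frac1\delta\int y'\Big(\frac{t-s}\delta\Big)e_\alpha(s)\,ds,
\]
where the $G_\alpha$ are independent standard normal variables and $y'$ is extended by zero. The function $f_\alpha$ is supported in the union of the cell of $e_\alpha$ and the next cell. If $e_\alpha$ has level $i\geq1$, then it has mean zero, support of length $2^{-i}\delta$, and $L^1$ norm $(2^{-i}\delta)^{1/2}$. Hence, at every level $i\geq0$,
\[
\sup_t|f_\alpha^{(k)}(t)|\leq C\delta^{-k-1/2}2^{-3i/2}\quad(0\leq k\leq m),\qquad\|f_\alpha\|\leq C2^{-3i/2}.
\]
A cell carries at most $2^{i+1}$ functions of level $i$. It follows that $\sum_\alpha|f_\alpha^{(k)}(t)|\leq C\delta^{-k-1/2}$.

Replace the $G_\alpha$ by independent copies of the bounded variable in Lemma~\ref{lem-app}(ii). Every realization of the new series satisfies the bounds \eqref{zeta}, with a constant depending on $N$. So the new law is a mixture of members of $\Pdet$ if $c_N$ is small.

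We make the replacements one at a time. Given the other coefficients, the path is a Gaussian shift experiment in the coefficient $G_\alpha$. By the Cameron--Martin formula it has a sufficient statistic with law $N(s_\alpha G_\alpha,1)$, where $0\leq s_\alpha\leq C\sqrt\epsilon\|f_\alpha\|$. By Lemma~\ref{lem-app}(ii), one replacement changes the law by at most $C_Ns_\alpha^{2N}$. The tails of both series tend to zero in $L^2([0,T])$ in probability, so the partially replaced laws converge in total variation to the fully replaced law. The total change is at most $C_N\epsilon^N\sum_\alpha\|f_\alpha\|^{2N}\leq C_N(T/\delta)\epsilon^N$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm-main}.}
By \eqref{Lam}, $\Lambda_{12}(h)\asymp\Lambda_{12}(\infty)$. Similarly $\Lambda_{ll}(h_l)\asymp\Lambda_{ll}(\infty)$, because $F_l(1)>0$. So restricting the infima that define $r_{12}$ and $r_{ll}$ to $\delta\leq h$ and $\delta\leq h_l$ changes them only by constant factors. The upper bounds for the entries of $\BS$ follow from Theorem~\ref{thm-up} and $|\BS_{ll'}|\leq K$. For the correlation, we project the variance estimators onto $[K^{-1},K]$ and use the Lipschitz continuity of $(x,y,z)\mapsto z/\sqrt{xy}$ on $[K^{-1},K]^2\times[-K,K]$.

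For the lower bounds, put $r=r_{ll'}$ and define $\delta\in(0,1]$ by $\delta^\gamma=r/2$. The definition of $r$ implies $\Lambda_{ll'}(\delta)^{-1/2}\geq r/2$. Apply Proposition~\ref{prop-two} with $\epsilon=c_1r$. For small $c_1$, the two laws of the data are at distance at most $1/4$. If two laws are at total variation distance $d$ and the target differs by $\Delta$, then every estimator has absolute risk at least $\Delta(1-d)/2$ under one of them. Hence $\cR_{ll'}\geq cr$ and $\cR_\rho\geq cr$ for $\Pad$ and $\Pex$.

For $\Pdet$, we note that $r\leq CT^{-\theta}$ for some constant $\theta>0$ in all the cases claimed. Indeed, for $u\leq1$ we have $\chi_l(u)\geq cu^2$, and hence $\Lambda_{12}(u)\geq cTu^3$. Under (A3) we also have $\Lambda_{ll}(u)\geq TF_l(u)\geq cTu^{a_l}$. Choose $N\geq1/\gamma+1/\theta$. Then
\[
(T/\delta)\epsilon^N\leq Cc_1^N\,Tr^{N-1/\gamma}\leq Cc_1^N .
\]
For small $c_1$, Lemma~\ref{lem-det} therefore replaces the two laws by mixtures over $\Pdet$ at distance at most $1/2$. The targets are constant under each mixture, and the same two-point inequality applies.\qed

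\subsection{Proofs of the remaining results}

\noindent{\bf Proof of Proposition~\ref{prop-adapt}.}
The smallest point of the grid is at most $1/(2n)$. Since $\gamma\geq1/2$ and $\Lambda_{12}\leq2n$, it satisfies $\delta^{2\gamma}\Lambda_{12}(\delta)\leq1$. Let $\delta_*$ be the largest grid point with this property. We claim that
\begin{equation}\label{star}
1\wedge\Lambda_{12}(\delta_*)^{-1/2}\leq Cr_{12}.
\end{equation}
If $\delta_*=h$, this follows from \eqref{Lam}. Otherwise $(2\delta_*)^\gamma>\Lambda_{12}(2\delta_*)^{-1/2}$. Then, for every $\delta>0$, one of $\delta^\gamma$ and $\Lambda_{12}(\delta)^{-1/2}$ is at least $\Lambda_{12}(2\delta_*)^{-1/2}\geq(8\Lambda_{12}(\delta_*))^{-1/2}$, which proves \eqref{star}.

Write $a(\delta)\asymp\Lambda_{12}(\delta)$ for the number $TA$ of Proposition~\ref{prop-UV}. By that proposition and Markov's inequality, outside an event of probability at most $C\log(2n)/L$ we have
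\[
|U(\delta)-a(\delta)\BS_{12}|+K|V(\delta)-a(\delta)|\leq L\sqrt{a(\delta)}
\]
for all grid points $\delta\leq\delta_*$. Then $\sqrt{a(\delta)}\leq\sqrt{V(\delta)\vee0}+L$, and so $\BS_{12}\in\mathcal C_\delta$ for all these $\delta$. Consequently both $\BS_{12}$ and $\tilde\Sigma_{12}$ belong to $\mathcal C_{\delta_*}$. The length of this interval is at most $2K$. If $a(\delta_*)\geq L^2$, then $|V(\delta_*)-a(\delta_*)|\leq a(\delta_*)/4$, and the length is also at most $CLa(\delta_*)^{-1/2}$. In all cases it is at most $CL(1\wedge a(\delta_*)^{-1/2})$, and \eqref{star} concludes the proof.\qed

\medskip
\noindent{\bf Proof of Corollary~\ref{cor-gen}.}
For the upper bound in (ii), use \eqref{Lam} with $\delta=h\{1\wedge(nh^{2\gamma})^{-1/(2\gamma+3)}\}$. If $h_1=h_2$ and $E[1/\tau_l]<\infty$ for both $l$, then $\chi_l(u)\leq C(u/h)^2$. Hence $\Lambda_{12}(\delta)\asymp n(1\wedge(\delta/h))^3$, which gives sharpness.

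The sufficiency in (i) follows from (ii). For necessity, let
\[
\varpi(z)=\max_l\int_0^zE[(\tau_l\wedge u)^2/\tau_l]\,u^{-2}du .
\]
The integrals over $(0,\infty)$ equal $2$, so $\varpi(z)\to0$ as $z\to0$. Since $\Lambda_{12}(zh)\leq n\varpi(z)$, we have
\[
\sqrt n\,r_{12}\geq\min\big\{\sqrt n,\ z^\gamma(nh^{2\gamma})^{1/2},\ \varpi(z)^{-1/2}\big\}
\]
for each $z>0$. Thus $\sqrt n\,r_{12}\to\infty$ along any subsequence on which $nh^{2\gamma}\to\infty$.

For (iii), if $F_l(u)=0$ for some $u>0$, then $r_{ll}\geq1\wedge(uh_l)^\gamma$, and Theorem~\ref{thm-main}(ii) applies. Otherwise $\Lambda_{ll}(\delta)\to\infty$ for each $\delta>0$. The class with smoothness $\beta$ is contained in the class with smoothness $0$, so Theorem~\ref{thm-up}(ii) with $\beta=0$ gives $\cR_{ll}\to0$.\qed

\medskip
\noindent{\bf Proof of Corollary~\ref{cor-exp}.}
By (A3) there is $\lambda\in(0,1)$ such that $F_l(u)-F_l(\lambda u)\asymp u^{a_l}$ for $u\leq1$. Summing over the shells $(\lambda^{j+1},\lambda^j]$, we find that for $z\leq1$
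\[
\chi_l(zh)\asymp\begin{cases}z^{1+a_l}&(a_l<1),\\ z^2\log(e/z)&(a_l=1),\\ z^2&(a_l>1).\end{cases}
\]
Therefore $\Lambda_{12}(zh)\asymp nz^D\log^\ell(e/z)$ and $\Lambda_{ll}(zh)\asymp nz^{a_l}$ for $z\leq1$, and both are of order $n$ for $z\geq1$. If $x\leq1$, the choice $z=1$ is optimal up to constants. If $x\geq1$, the two terms of the rate are balanced when $xz^{2\gamma+D}\log^\ell(e/z)\asymp1$ and $xz^{2\gamma+a_l}\asymp1$, respectively. Theorem~\ref{thm-main} gives the result.\qed

\medskip
\noindent{\bf Proof of Proposition~\ref{prop-HY}.}
(i) The expected number of observation intervals of $X^1$ is $n+1$. Let $\Sigma_t$ be the identity and $\mu_t=(1,1)$. The inequalities of Cauchy--Schwarz and Jensen give
\[
E[\HS^{\rm HY}]\geq\frac1TE\bigg[\sum_I|I|^2\bigg]\geq\frac T{n+1}\geq\frac h2,
\]
whereas $\BS_{12}=0$. This proves the claim if $\gamma\geq1$.

If $\gamma<1$, the class is $\Pad$. Take $X=(B,B^1+\epsilon(Y^0-Y^0_0))$ with $\epsilon=c_0\delta^\gamma$. For each $I$, the observation intervals $J$ that meet $I$ form one interval $(s',t']\supset I$, and $|E[\Delta_IB\,(Y^0_{t'}-Y^0_{s'})\mid\Pi_1,\Pi_2]|\leq C\delta$. Thus $|E[\HS^{\rm HY}]|\leq C\epsilon\delta/h$. For $\delta$ a small constant multiple of $h$ this is at most $\epsilon/2$, whereas $\BS_{12}=\epsilon$.

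(ii) Let $\delta=h$, $\epsilon=c_0h^\gamma$ and $X=(Z,B^1+Z)$, where $Z$ is either $B^2$ or the process \eqref{Zalt}. By \eqref{fake}, the two laws of $(X_{jh})_j$ coincide. The two values of $\BS_{12}$ differ by at least $\epsilon$.\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{thm-noise}.}
Let $\delta=(h^2/T)^{1/(2\gamma+3)}$. Then $\delta\leq h$ and $\delta^{2\gamma}T\delta^3/h^2=1$.

For the upper bound, take $S=[s_0,1]$, where $s_0>0$ is so small that $P(\tau_l\in S)>0$ for both $l$. Then $\chi_l^S(u)\asymp(u/h)^2$ for $u\leq h$, and hence $A\asymp\delta^3/h^4$. Denote the errors by $\varepsilon^l$. They change $U$ by
\[
\sum_I\Delta_I\varepsilon^1\sum_Jw_{IJ}\Delta_J(X^2+\varepsilon^2)+\sum_J\Delta_J\varepsilon^2\sum_Iw_{IJ}\Delta_IX^1 .
\]
Each inner sum has a bounded number of nonzero terms, and each error enters at most two increments. Given the sampling times, the second moment of this change is thus at most
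\[
C\sum_{I,J}w_{IJ}^2\leq Ch^{-2}\sum_{I,J}w_{IJ}^2|I||J|.
\]
By \eqref{trace2}, its expectation is at most $CTA/h^2$. Proposition~\ref{prop-UV} and \eqref{ratio} bound the risk by $C\{\delta^\gamma+(h^2TA)^{-1/2}\}\leq C\delta^\gamma$.

For the lower bound, use the two processes of the case $(1,2)$ of Proposition~\ref{prop-two}, with $\epsilon=c_1\delta^\gamma$. In both constructions,
\[
{\rm Cov}(X^1_s,X^2_t)=\pm\epsilon\{e(t-s)-e(t)-e(-s)\}\quad(s,t\geq0),\qquad|e|\leq C\delta1_{[-\delta,\delta]} .
\]
For $\Pad$ we have $e(u)=\int_{u\vee0}^\infty y(z/\delta)\,dz$, where $\int y=0$. For $\Pex$ we have $e(u)=\frac12(E[(Z^1_{|u|})^2]-|u|)$, and we use \eqref{fake}.

Let $\Gamma_\pm$ now be the conditional covariance matrices of the noisy values, and put $H=\Gamma_+^{-1/2}(\Gamma_--\Gamma_+)\Gamma_+^{-1/2}$. By \eqref{form}, $H$ has operator norm at most $C\epsilon$. The eigenvalues of $\Gamma_+$ are at least $v$. Up to a matrix of bounded rank, $\Gamma_+-\Gamma_-$ consists of the entries $2\epsilon e(t-s)$ with $s\in\Pi_1\cap(0,T)$ and $t\in\Pi_2\cap(0,T)$. If $H=H_1+H_2$, then splitting the space into $\ker H_2$ and its orthogonal complement shows that $\|H\|_F^2\leq\|H_1\|_F^2+{\rm rank}(H_2)\|H\|_{\rm op}^2$. Therefore
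\[
E\|H\|_F^2\leq C\epsilon^2\Big(1+E\sum_{s,t}e(t-s)^2\Big)\leq C\epsilon^2(1+T\delta^3/h^2)\leq Cc_1^2 .
\]
We conclude as in the proof of Theorem~\ref{thm-main}. The passage to $\Pdet$ is valid because $\delta^\gamma\leq T^{-\gamma/(2\gamma+3)}$.\qed

\medskip
\noindent{\bf Proof of Proposition~\ref{prop-ren}.}
The time elapsed since the last point of $\BN^l$ is a stationary Markov process, whose zeros are the points of $\BN^l$. Since $F_l$ is spread out and has a finite mean, the law at time $t$ of this process started at $0$ converges in total variation to the stationary law; see \cite[Chapter VII]{As}. By assumption, the waiting time for the first renewal has bounded mean, uniformly in the initial state. The convergence is therefore uniform in the initial state. So the process is $\phi$-mixing, and for a stationary Markov process the rate is then exponential. The inequality $\varrho\leq2\sqrt\phi$ gives (A1); see \cite{Br} for these two facts.

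Under the Palm distribution the other durations are independent of $\tau_l$. The conditional expectation in (A2) is thus at most twice the renewal measure of $[0,1]$, which is finite.\qed

\appendix
\section{Appendix}

We record two standard bounds for the total variation distance $d_{\rm TV}$.

\begin{lemma}\label{lem-app}
\begin{enumerate}
\item[(i)] Let $\Gamma_0$ and $\Gamma_1$ be covariance matrices, with $\Gamma_0$ positive definite, and let $H=\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}$. Then $d_{\rm TV}(N(0,\Gamma_0),N(0,\Gamma_1))\leq2\|H\|_F$.
\item[(ii)] For each integer $N\geq1$ there are a bounded random variable $G'$ and a constant $C_N$ such that
\[
d_{\rm TV}(sG+G_0,\ sG'+G_0)\leq C_Ns^{2N}\qquad(s\geq0),
\]
where $G$ and $G_0$ are standard normal and the three variables are independent.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\|H\|_F\leq1/2$. If $\lambda_i$ are the eigenvalues of $H$, the Kullback--Leibler divergence of $N(0,\Gamma_1)$ from $N(0,\Gamma_0)$ is $\frac12\sum_i(\lambda_i-\log(1+\lambda_i))\leq\frac12\sum_i\lambda_i^2$. Pinsker's inequality gives the claim.

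(ii) Let $G'$ be distributed according to the $N$-point Gauss--Hermite quadrature rule, so that its first $2N-1$ moments are those of $G$. Let $\varphi$ be the standard normal density. The Taylor expansion of $\varphi(\cdot-z)$ in $z$ up to order $2N-1$ has a remainder whose $L^1$ norm is at most $z^{2N}\|\varphi^{(2N)}\|_{L^1}/(2N)!$. Substitute $z=sG$ and $z=sG'$ and take expectations. The polynomial parts cancel, and the remainders give the bound.
\end{proof}

\end{document}
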